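# The Price of the Delaunay Constraint in Complexity Penalized Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the usual classes of piecewise smooth images, linear splines over Delaunay triangulations converge as fast as splines over arbitrary triangulations. We determine how much they can lose on other images. Suppose that a bounded function is approximated in $L^2$ at order $k^{-\alpha}$ by splines on $k$ arbitrary triangles. Then Delaunay splines attain every exponent below $\max\{2\alpha/(2\alpha+3),\alpha/2\}$, and in general no larger one. We derive the corresponding exponents for complexity penalized least squares.

The upper bound rests on a multiscale packing by chains of discs. The same construction refines any triangulation with $k$ triangles and vertices on an $n\times n$ grid to a Delaunay triangulation with $O(k^2n^\varepsilon)$ triangles. Finally, one weight per vertex removes the loss up to a logarithm.

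## 1 Introduction

This paper compares two families of partitions for the estimation of images: Delaunay triangulations and arbitrary triangulations. In both cases one fits a continuous piecewise affine function to noisy data and pays a penalty $\gamma$ for each triangle.

A Delaunay triangulation is determined by its vertices, up to ties, so no connectivity has to be stored or searched for. This is exploited in the compression scheme of Demaret, Dyn and Iske (2006). Demaret and Iske (2015) proved optimal approximation rates for horizon functions, and Demaret, Friedrich, Liebscher and Winkler (2013) deduced almost sure rates for the penalized Delaunay estimator. Recently, Pyeon, Lim and Jeong (2026) obtained oracle rates for a Bayesian method on constrained Delaunay triangulations. For arbitrary triangulations we refer to the survey of Cohen and Mirebeau (2009).

These results invite the following question. *If an image is approximated at a certain rate by arbitrary triangulations, which rate survives the Delaunay constraint?*

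For a fixed set of vertices, the Delaunay triangulation can be a poor choice; see Dyn, Levin and Rippa (1990). Here the vertices are free, and the closest earlier work comes from mesh generation. Edelsbrunner and Tan (1993) showed that a triangulation with $k$ triangles has a Delaunay refinement of size $O(k^3)$, and they describe an example which requires order $k^2$. The best upper bound known to us is $O(k^{5/2})$, due to Bishop (2016). It turns an approximation exponent $\alpha$ into the Delaunay exponent $2\alpha/5$.

We show that the correct exponent is
$$
\alpha^*=\max\Big\{\frac{2\alpha}{2\alpha+3},\ \frac{\alpha}{2}\Big\}.\tag{1}
$$
Behind this formula is a finite statement. For $N$ up to order $k^2$, the worst error in approximating a bounded spline on $k$ triangles with $N$ Delaunay triangles is $\min\{1,k^{3/2}/N\}$, up to a factor $k^\varepsilon$. At $N=k^{2+\varepsilon}$ it is smaller than any negative power of $k$. Apart from the discretisation error, the worst-case squared error of the penalized estimator changes from $\gamma^{2\alpha/(2\alpha+1)}$ to $\gamma^{r(\alpha)+o(1)}$, where
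$$
r(\alpha)=\frac{2\alpha^*}{2\alpha^*+1}=\max\Big\{\frac{4\alpha}{6\alpha+3},\ \frac{\alpha}{\alpha+1}\Big\}.\tag{2}
$$

The lower bound is a stable, many-row version of the quadratic example just mentioned. The main work is the upper bound. Non-crossing chords of an empty disc can all be Delaunay edges at once. We show that the same holds for suitable long chains of discs, and that such chains pack with very little remainder. Disc packings were used for meshing by Bern, Mitchell and Ruppert (1995) and by Bishop (2016). Power functions, Whitney squares and randomly shifted grids are standard tools. We do not know whether the factors $k^\varepsilon$ can be removed, and we do not address the computation of the estimators.

Section 2 fixes the setting, and Section 3 contains the packing. Approximation is treated in Section 4 and convergence rates in Section 5. Section 6 turns to pixel triangulations, wedgelets and weighted Delaunay triangulations.

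## 2 The Setting

### 2.1 Triangulations and Splines

Let $\Omega=[0,1]^2$ and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. Triangulations $\mathcal T$ of $\Omega$ are conforming, and $|\mathcal T|$ is the number of triangles. By Euler's formula it is comparable to the numbers of edges and of vertices. A *spline* over $\mathcal T$ is a continuous function $\Omega\to[-1,1]$ which is affine on each triangle.

A triangulation is *Delaunay* if no open circumdisc of a triangle contains a vertex. Every finite set $X\subset\Omega$ which includes the four corners is the vertex set of a Delaunay triangulation. We use two standard facts; see Edelsbrunner (2001).

- **(D)** If a closed disc has $a,b\in X$ on its boundary and contains no other point of $X$, then $[a,b]$ is an edge of every Delaunay triangulation of $X$.
- **(E)** A plane straight-line graph in $\Omega$ whose vertices include the corners extends to a triangulation without new vertices.

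For measurable $f:\Omega\to[-1,1]$ and $k\ge2$, put
$$
\sigma_k(f)=\inf\{\|f-g\|:\ g\text{ is a spline over some }\mathcal T\text{ with }|\mathcal T|\le k\}.
$$
Let $\sigma_k^D(f)$ be the same infimum over Delaunay triangulations. Our constructions will work however ties are broken.

The letters $c,C$ denote positive constants which may change from line to line. They may depend on the exponents $\varepsilon$ and $\alpha$.

### 2.2 Regression and Penalized Least Squares

We take the model of Demaret et al. (2013). Divide $\Omega$ into $n^2$ pixels. Let $\delta^nf$ be the vector of pixel means, and let $\iota^n$ map a vector to the corresponding step function. The data are
$$
Y^n=\delta^nf+\xi^n,
$$
and $b_n=\|f-\iota^n\delta^nf\|^2$ is the discretisation error.

**Hypothesis 1.** There are numbers $\beta_n\ge1$ such that

- (H1.1) $\mathbb P(|\sum_p\mu_p\xi_p^n|\ge t)\le2\exp\big(-t^2/(\beta_n\sum_p\mu_p^2)\big)$ for all $\mu\ne0$ and $t>0$;
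- (H1.2) $\gamma_n\to0$ and $\gamma_n\ge C_0\beta_nn^{-2}\ln n$, where $C_0$ is a sufficiently large absolute constant.

Given a family $\mathfrak F$ of triangulations, consider
$$
H^n(\mathcal T,g)=\gamma_n|\mathcal T|+\|g-\iota^nY^n\|^2,\qquad \mathcal T\in\mathfrak F,\quad g\text{ a spline over }\mathcal T.
$$
An *$\mathfrak F$-estimator* is a pair $(\hat{\mathcal T}^n,\hat f^n)$ which minimises $H^n$ up to an additive error $\gamma_n$. In contrast to Demaret et al. (2013), we do not discretise the spline or tie its vertices to pixels. Any loss is therefore caused by the choice of $\mathfrak F$.

**Proposition 1.** *Under Hypothesis 1, almost surely for all large $n$,*
$$
\|\hat f^n-f\|^2+\gamma_n|\hat{\mathcal T}^n|\le4\inf_{\mathcal T\in\mathfrak F,\ g}\big(\|g-f\|^2+\gamma_n|\mathcal T|\big)+16\,b_n .
$$

This is a routine model selection bound in the spirit of Barron, Birgé and Massart (1999). A proof is given in the Appendix.

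## 3 Segments and their Shields

### 3.1 Shields

Let $\mathcal E$ be a finite family of closed segments in $\Omega$, any two of which meet at most in a common end point. Write $E$ for their union and $V$ for the set of end points. Integrals over subsets of $E$ are taken with respect to length. Throughout this section, $0<\varepsilon\le1/2$ is fixed.

**Definition 1.** Let $U\subset\mathbb R^2\setminus V$ be compact. Suppose that each set $e\cap U$, $e\in\mathcal E$, has finitely many components, and let $X_U$ be the set of end points of all these components. We call $U$ a *shield* if each component $[a,b]$ with $a\ne b$ is a chord of a closed disc $B\subset U$ with $B\cap X_U=\{a,b\}$.

A finite union of disjoint shields is a shield. If $X\cap U=X_U$, then by (D) all nondegenerate components are edges of every Delaunay triangulation of $X$. Our aim is a shield which covers almost all of $E$ and has few end points.

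### 3.2 Nearly Parallel Segments

**Lemma 1.** *There are $M\in\mathbb N$, $\kappa\in(0,1/4]$ and a Borel function $\Psi:S\to[0,\infty]$ on $S=[0,1]^2$, all depending only on $\varepsilon$, with $\int_S\Psi\le1/36$ and the following property.*

*Suppose that the segments which meet $S$ cross the whole strip $0\le x\le1$, are disjoint there, and have slopes in $[-\kappa,\kappa]$. Then there is a shield $U$ in the interior of $S$ which meets each segment in at most $M$ components and satisfies*
$$
\int_{(E\cap S)\setminus U}\operatorname{dist}(z,U\cup\partial S)^{\varepsilon-1}\le\int_{E\cap S}\Psi .\tag{3}
$$

Note that nothing depends on the number of segments or on their spacing.

**Proof.** Put $w=1/(2M)$ and cut $S$ into $M$ columns $K_j$ of width $2w$ with axes $x=x_j$. For $z=(x,y)$ let
$$
F_j^0(z)=(x-x_j)^2+(y-w)^2-2\int_w^{1-w}(y-a)_+\,da .
$$
This is the squared distance from $z$ to $\{x_j\}\times[w,1-w]$. Hence $O_j=\{F_j^0\le w^2\}$ is the column $K_j$ with its four corners rounded off. We perturb $O_j$ into a shield.

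*Construction.* The segments meeting $S$ lie on lines $y=a+b(a)x$, for finitely many intercepts $a$. Extend $b$ to $\mathbb R$ by linear interpolation, and by constants beyond the extreme intercepts. The zero lines of the functions $\ell_a(z)=y-a-b(a)x$ are then pairwise disjoint in the strip, and $|b|\le\kappa$.

Choose numbers $a_1<\dots<a_m$ and weights $\nu_i>0$ such that no $a_i$ is the intercept of a segment, any two such intercepts are separated by some $a_i$, and
$$
\sum_i\nu_i\le3,\qquad\Big|\sum_i\nu_i(y-a_i)_+-2\int_w^{1-w}(y-a)_+\,da\Big|\le\kappa\quad\text{for }0\le y\le1 .
$$
A fine Riemann sum, together with further points of very small weight, will do. Put
$$
F_j(z)=(x-x_j)^2+(y-w)^2-\sum_i\nu_i\,\ell_{a_i}(z)_+ .
$$
On $S$ this function is $7$-Lipschitz and $|F_j-F_j^0|\le4\kappa$. For $4\kappa<\tau<8\kappa$ define
$$
U_j=\{z\in S:F_j(z)\le w^2-\tau\},\qquad U=U_1\cup\dots\cup U_M .
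$$
Each $U_j$ lies in the interior of $O_j$, so these sets are disjoint.

*Each $U_j$ is a shield.* For $0\le i\le m$ let
$$
\pi_i(z)=(x-x_j)^2+(y-w)^2-\sum_{l\le i}\nu_l\,\ell_{a_l}(z),\qquad B_i=\{\pi_i\le w^2-\tau\}.
$$
Since $\pi_i(z)-|z|^2$ is affine, $B_i$ is a closed disc, possibly degenerate or empty. In the strip we have $F_j=\min_i\pi_i$. At a point strictly above the first $i$ lines $\ell_{a_l}=0$ and strictly below the others, the minimum is attained only by $\pi_i$.

Each segment $e$ meeting $S$ runs through one such region, and different segments have different indices $i$. Suppose that $e$ meets $U_j$. Then $B_i\cap S$ is a nonempty subset of $U_j$ and so avoids $\partial S$. As $B_i$ is connected, $B_i\subset U_j$. Thus $e\cap U_j=e\cap B_i$ is a chord of $B_i$. At its end points, $\pi_l>\pi_i=w^2-\tau$ for all $l\ne i$, so they lie in no other disc $B_l$. This is the shield property.

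*The estimate.* A point of $O_j\setminus U_j$ belongs to the rim
$$
A_j=\{w^2-12\kappa\le F_j^0\le w^2\},
$$
which has area at most $C\kappa/w$. Moreover, $\operatorname{dist}(z,U_j)\ge(F_j(z)-w^2+\tau)/7>0$ for $z\in S\setminus U_j$. For fixed $z$, the mean over $\tau$ of $1_{\{z\notin U_j\}}\operatorname{dist}(z,U_j)^{\varepsilon-1}$ is therefore at most $7\varepsilon^{-1}\kappa^{\varepsilon-1}$. Define $\Psi$ on $K_j$ by
$$
\Psi(z)=\begin{cases}\operatorname{dist}(z,O_j\cup\partial K_j)^{\varepsilon-1},&z\in K_j\setminus O_j,\\ \operatorname{dist}(z,\partial K_j)^{\varepsilon-1}+7\varepsilon^{-1}\kappa^{\varepsilon-1},&z\in A_j,\\ 0,&\text{otherwise.}\end{cases}
$$
On $K_j$ we have $\operatorname{dist}(z,U\cup\partial S)\ge\operatorname{dist}(z,U_j\cup\partial K_j)$. Hence (3) holds in the mean over $\tau$, and so for some $\tau$.

Each of the $4M$ corner regions is bounded by two segments and a circular arc, along which the singularity of $\Psi$ is integrable. By scaling, the corners contribute at most $CMw^{1+\varepsilon}\le CM^{-\varepsilon}$ to $\int_S\Psi$. Fix $M$ so large that this is at most $1/72$. The rims contribute $O(\kappa^\varepsilon)$ plus the integral of a fixed integrable function over a set of area $O(\kappa)$. This is at most $1/72$ for small $\kappa$. $\Box$

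### 3.3 Shielding Almost All of the Length

A *shifted grid* consists of the closed dyadic squares of sides $2^{-i}$, $i\ge0$, translated by a common vector. Let this vector be uniformly distributed in $[0,1]^2$. Then, for each point and each side length, the relative position of the point in its square is uniform. Almost surely, the grid lines meet $E$ in a set of length zero.

Call an open set $G$ *flat* if $\operatorname{diam}G\le1$, $G\cap V=\emptyset$, and all segments meeting $G$ have slopes in $[-\kappa,\kappa]$ in suitable orthonormal coordinates. Put
$$
\rho_G(z)=\operatorname{dist}(z,\partial G),\qquad J(G)=\int_{E\cap G}\rho_G^{\varepsilon-1}.
$$

**Lemma 2.** *Let $G$ be flat, $J(G)<\infty$ and $0<\eta\le1$. There is a shield $U\subset G$, empty if $\operatorname{diam}G<\eta$, such that*
$$
|X_U|\le C\eta^{-\varepsilon}J(G),\qquad\operatorname{length}\big((E\cap G)\setminus U\big)\le C\eta^{1-\varepsilon}J(G).
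$$

**Proof.** Take a shifted grid in the coordinates belonging to $G$. The maximal squares $S$ whose concentric triple $3S$ lies in $G$ cover $G$ and have disjoint interiors. If such a square has side $r$, then
$$
r\le\rho_G\le6r\ \text{ on }S,\qquad r/2\le\rho_G\le7r\ \text{ on }2S.\tag{4}
$$
In particular, the squares $2S$ have bounded overlap.

Select the finitely many squares which meet $E$ and have side $r\ge\eta$. In each of them place the rescaled shield $U_S$ from Lemma 1. Let $G'$ be the union of the sets $\operatorname{int}S\setminus U_S$. It is flat again.

For given $z$, the bounds (4) leave at most three values of $r$. By (3), $J(G')$ is thus at most
$$
\int_{E\cap G}\ \sum_{\rho_G(z)/6\le r\le\rho_G(z)}r^{\varepsilon-1}\,\Psi(\text{relative position of }z\text{ in its square of side }r).
$$
The mean of this expression over the shift is at most $3\cdot6\cdot J(G)/36$. We fix a shift for which $J(G')\le J(G)/2$ and the grid lines carry no length of $E$.

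A segment which meets $S$ has length at least $r$ in $2S$. By (4) it contributes at least $cr^\varepsilon\ge c\eta^\varepsilon$ to the integral over $2S$. Bounded overlap shows that the shields $U_S$ have at most $C\eta^{-\varepsilon}J(G)$ end points in total.

The part of $E\cap G$ outside the selected squares lies in $\{\rho_G<6\eta\}$. Its length is at most $(6\eta)^{1-\varepsilon}J(G)$.

Now repeat the step with $G'$ in place of $G$, and so on. The shields obtained are disjoint, and both bounds sum as geometric series. Stop at the first set $G''$ with $J(G'')\le\eta^{1-\varepsilon}J(G)$. Since $\operatorname{length}(E\cap G'')\le J(G'')$, the assertion follows. $\Box$

We can now drop flatness. The cost is governed by the distance from the segments to the places which the shield must avoid.

**Theorem 1.** *Let $Z\supset V$ be compact and $h\ge0$. Put $E_h=\{z\in E\setminus Z:\operatorname{dist}(z,V)\ge h\}$, and let $J\ge1$ be a number with*
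$$
\int_{E_h}\operatorname{dist}(z,Z)^{\varepsilon-1}\le J .
$$
*For each $0<\lambda\le1$ there is a shield $U$, disjoint from $Z$, such that*
$$
|X_U|\le CJ\,(J/\lambda)^{2\varepsilon},\qquad\operatorname{length}(E_{2h}\setminus U)\le\lambda .
$$

**Proof.** In a shifted grid, take the maximal squares $R$ whose side satisfies $r\le\frac\kappa2\operatorname{dist}(R,Z)$. Keep those which meet $E_{2h}$. They cover $E_{2h}$, they meet $E$ only in $E_h$, and
$$
2r/\kappa\le\operatorname{dist}(z,Z)\le5r/\kappa\quad\text{for }z\in R .\tag{5}
$$
Two segments which meet $R$ continue for a length $2r/\kappa$ in both directions without crossing. The sine of their angle is therefore at most $\kappa/\sqrt2$, and $\operatorname{int}R$ is flat.

For fixed $z$ and $r$, the mean over the shift of $\operatorname{dist}(z,\partial R)^{\varepsilon-1}$, with $R$ the square of side $r$ containing $z$, equals $Cr^{\varepsilon-1}$. By (5) there is a shift for which $\sum_RJ(\operatorname{int}R)\le CJ$ and the grid lines carry no length.

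Apply Lemma 2 in each $\operatorname{int}R$. Only finitely many of the resulting shields are nonempty. Their union has at most $C\eta^{-\varepsilon}J$ end points and misses a length of at most $C\eta^{1-\varepsilon}J$ of $E_{2h}$. Take $\eta=(\lambda/(CJ))^2$. $\Box$

## 4 Approximation

### 4.1 Upper Bounds

Short unshielded gaps do little harm to a Lipschitz function.

**Lemma 3.** *Let $g$ be $\Lambda$-Lipschitz on $\Omega$ and affine on each open convex subset of $\Omega\setminus E$. Let $U$ be a shield, and let $Z\subset\Omega\setminus U$ be a finite set containing $V$ and the corners. Let $\Delta$ be a triangle of a Delaunay triangulation of $Z\cup X_U$, with open circumdisc $B$. If $(E\cap B)\setminus U$ has length at most $\lambda$, then $g$ differs on $\Delta$ from its affine interpolant by at most $4\Lambda\lambda$.*

**Proof.** We may assume $\operatorname{diam}B>2\lambda$. Consider the segments $e$ which meet the interior of $\Delta$. As $B\cap V=\emptyset$, the sets $e\cap B$ are pairwise disjoint chords of $B$.

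Such a chord contains no point of $X_U$. If it met $U$, it would lie in one component of $e\cap U$. That component is a Delaunay edge and cannot enter $\operatorname{int}\Delta$. Hence each chord misses $U$ and has length at most $\lambda$.

Each chord therefore cuts off a cap of diameter at most $\lambda$ which does not contain the centre of $B$. Any two caps are nested or disjoint. Remove the maximal caps, with their chords, from $\operatorname{int}\Delta$. The remainder is nonempty, open and convex, it misses $E$, and it touches each maximal cap. On it, $g$ equals an affine function $L$ with $|\nabla L|\le\Lambda$. Thus $|g-L|\le2\Lambda\lambda$ on $\Delta$, which implies the claim. $\Box$

Splines can be arbitrarily steep, but polynomial slopes suffice for approximation in $L^2$.

**Lemma 4.** *Let $\Omega$ be divided into $k$ triangles, not necessarily conforming, and let $g:\Omega\to[-1,1]$ be affine in the interior of each. Let $0<\zeta\le1/2$. There is a $Ck\zeta^{-2}$-Lipschitz function $\tilde g:\Omega\to[-1,1]$ with $\|g-\tilde g\|^2\le9\zeta$ which is piecewise affine on a division of each triangle into at most seven triangles.*

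**Proof.** Put $\tilde g=0$ on triangles of area less than $\zeta/k$. Shrink each other triangle $T$ about its centroid by the factor $1-\zeta$, and cut the frame into six triangles. Let $\tilde g=g$ on the shrunken copy and $\tilde g=0$ on $\partial T$, and interpolate linearly on the frame. The seven triangles have area at least $c\zeta^2/k$, which bounds the gradient. The small triangles have total area at most $\zeta$, and the frames at most $2\zeta$. $\Box$

**Theorem 2.** *Let $g$ be a spline over $k$ triangles and $0<\varepsilon\le1/2$.*

*(a) If $0<\zeta\le1/k$ and $N\ge Ck^2\zeta^{-\varepsilon}$, then $\sigma_N^D(g)^2\le C\zeta$.*

*(b) For all $N\ge2$ one has $\sigma_N^D(g)\le Ck^{3/2+\varepsilon}/N$.*

**Proof.** Take $\tilde g$ from Lemma 4 and let $\mathcal E$ consist of its $O(k)$ edges. We use Theorem 1 with the exponent $\varepsilon'=\varepsilon/12$ and with $\lambda=\zeta^4$, and we interpolate $\tilde g$ on a Delaunay triangulation of $Z\cup X_U$. The bound in Lemma 3 is then at most $C\zeta$. Whenever $J\le Ck^2$, the number of triangles is at most
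$$
C|Z|+CJ\zeta^{-\varepsilon}.\tag{6}
$$

(a) Take $Z=V$ and $h=0$. Since $\int_e|z-v|^{\varepsilon'-1}\le C$ for each segment $e$ and each point $v$, we may take $J=Ck^2$. Lemma 3 applies to all triangles.

(b) Let $\zeta=1/k$ and $h=1/m$, with an integer $1\le m\le k$. Let $Z$ be the union of $V$ and the grid $\Gamma=h\mathbb Z^2\cap\Omega$. Then $|Z|\le Ckm$. On $E_h$,
$$
\operatorname{dist}(z,Z)^{\varepsilon'-1}\le h^{\varepsilon'-1}+\operatorname{dist}(z,\Gamma)^{\varepsilon'-1},
$$
and the right side has integral at most $Cm$ along any segment. So we may take $J=Ckm$.

Let $B$ be an open disc with centre $o$ which misses $\Gamma$. Let $o'$ be the point of $\Omega$ nearest to $o$, and let $p$ be a point of $\Gamma$ nearest to $o'$. Arguing in each coordinate, we find for $z\in B\cap\Omega$ that
$$
|z-o'|^2+|o'-o|^2\le|z-o|^2<|p-o|^2\le h^2/2+|o'-o|^2 .
$$
Hence $B\cap\Omega$ has diameter at most $2h$.

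If a Delaunay triangle contains a point at distance at least $4h$ from $V$, its circumdisc thus meets $E$ only in $E_{2h}$, and Lemma 3 applies. The other triangles have total area at most $Ckh^2$. Consequently, for a suitable constant $C_1$,
$$
\sigma_N^D(g)^2\le C(k^{-1}+km^{-2})\le Ckm^{-2}\qquad\text{if }N\ge C_1k^{1+\varepsilon}m .
$$
This proves (b) for $C_1k^{1+\varepsilon}\le N\le C_1k^{2+\varepsilon}$. For smaller $N$ use $\sigma_N^D(g)\le1$. For $N=tC_1k^{2+\varepsilon}$ with $t>1$ use (a) with $\zeta=1/(kt^2)$. $\Box$

### 4.2 Lower Bounds

The extremal images combine dots with stripes. The dots force vertices, and these vertices force the triangles on the stripes to be short.

Let $\varphi(z)=\min\{1,(2-\|z\|_\infty)_+\}$. Let $\omega_q$ consist of $q$ adjacent congruent hat functions of height one which fill $[-1,1]$. On the *tile* $[-30,30]^2$ put
$$
\psi_q(x,y)=\omega_q(y)+\sum_{\pm,\pm}\varphi(x\pm20,\,y\pm20).
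$$

**Lemma 5.** *Let $u$ be affine on each triangle of a Delaunay triangulation which covers the tile. Then either $\int_{\rm tile}(u-\psi_q)^2\ge c$, or at least $q/4$ vertices lie within distance $430$ of the origin.*

**Proof.** Suppose first that one of the four squares $(\pm20,\pm20)+[-10,10]^2$ contains no vertex. Call it $Q$ and move the origin to its centre, so that $\psi_q=\varphi$ on $Q$. A triangle $T$ which meets $Q_0=[-1,1]^2$ contains a point $p\in\partial Q$. For $z\in T\cap Q_0$, the points $z_1=(2z+p)/3$ and $z_2=(z+2p)/3$ lie in $T\cap Q$, and $\varphi$ vanishes at both. The function $d=\varphi-u$ therefore satisfies
$$
d(z)-2d(z_1)+d(z_2)=1 .
$$
Taking $L^2$-norms in $z$ gives $\operatorname{area}(T\cap Q_0)^{1/2}\le7\|d\|_{L^2(T\cap Q)}$. Squaring and summing over $T$ yields $\int_Qd^2\ge4/49$.

Suppose now that all four squares contain a vertex, and return to the original coordinates. Let a triangle with circumradius $R$ contain a point $z\in[-1,1]^2$. For some unit vector $\theta$, its open circumdisc contains the open disc of radius $R/2$ about $z+R\theta/2$. Every vertex $v$ thus satisfies $|v-z|^2\ge R\langle v-z,\theta\rangle$. For a vertex in the square which lies in the quadrant of $\theta$, we have $\langle v-z,\theta\rangle\ge9$ and $|v-z|^2\le2\cdot31^2$. Hence $R<214$, and the triangle lies within distance $430$ of the origin.

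If fewer than $q/4$ vertices lie there, then by Euler's formula fewer than $q/2$ triangles meet $[-1,1]^2$. On almost every vertical section of this square, $u$ is then affine across at least $q/2$ whole hats. Each of them contributes at least $c/q$ to the squared error on the section. Integration over the sections completes the proof. $\Box$

For integers $1\le b\le q$, cover a horizontal band of height $b/q$ in $\Omega$ by $b$ rows of $q$ square tiles. Put a rescaled copy of $\psi_q$ on each tile, extend by zero, and call the result $g_{q,b}$. The stripes run through a whole row, so each row needs only $O(q)$ vertices. By (E), $g_{q,b}$ is a spline over at most $C_2bq$ triangles, for an absolute constant $C_2$.

In Lemma 5, each vertex is counted for boundedly many tiles. If there are at most $c_2bq^2$ triangles, with $c_2$ small, the first alternative therefore holds for half of the tiles. This gives
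$$
\int_{\rm band}(u-g_{q,b})^2\ge c\,b/q\tag{7}
$$
for every $u$ which is piecewise affine on a Delaunay triangulation with at most $c_2bq^2$ triangles. Neither continuity nor boundedness of $u$ is required.

**Theorem 3.** *For all large $k$ and $2\le N\le ck^2$, there is a spline $g$ over at most $k$ triangles with*
$$
\sigma_N^D(g)\ge c\min\{1,k^{3/2}/N\}.
$$

**Proof.** Put $k'=\lfloor k/C_2\rfloor$, $q=\lceil\max\{\sqrt{k'},\,2N/(c_2k')\}\rceil$ and $b=\lfloor k'/q\rfloor$. For small $c$ we have $q\le k'$. Hence $1\le b\le q$, $k'/2\le bq\le k'$ and $N\le c_2bq^2$. Now (7) gives $\sigma_N^D(g_{q,b})^2\ge ck/q^2$. $\Box$

### 4.3 Approximation Exponents

**Theorem 4.** *Let $\alpha>0$, and let $\alpha^*$ be given by (1).*

*(a) If $|f|\le1$ and $\sigma_k(f)=O(k^{-\alpha})$, then $\sigma_N^D(f)=O(N^{-\alpha^*+\varepsilon})$ for every $\varepsilon>0$.*

*(b) There is a function $f_\alpha:\Omega\to[0,1]$ such that, for all $k,N\ge2$,*
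$$
\sigma_k(f_\alpha)\le Ck^{-\alpha},\qquad\sigma_N^D(f_\alpha)\ge cN^{-\alpha^*}.
$$

**Proof.** (a) Approximate $f$ by a spline over at most $k$ triangles. Theorem 2(b) gives
$$
\sigma_N^D(f)=O(k^{-\alpha}+k^{3/2+\varepsilon}/N).
$$
For $\alpha\le1/2$ take $k\asymp N^{2/(2\alpha+3)}$. For $\alpha>1/2$, Theorem 2(a) with $\zeta=k^{-2\alpha}$ gives the error $O(k^{-\alpha})$ with $O(k^{2+2\alpha\varepsilon})$ triangles. As $\varepsilon$ is arbitrary, (a) follows.

(b) Let $q_j=2^j$. Choose row numbers $m_j$ and amplitudes $a_j$ by
$$
\begin{aligned}
m_j&=\big\lceil q_j^{(1-2\alpha)/(1+2\alpha)}\big\rceil,& a_j&=1&&\text{if }\alpha\le1/2,\\
m_j&=1,& a_j&=q_j^{1/2-\alpha}&&\text{if }\alpha>1/2 .
\end{aligned}
$$
The numbers $k_j=m_jq_j$ grow geometrically, and in both cases
$$
a_j^2m_j/q_j\asymp k_j^{-2\alpha},\qquad m_jq_j^2\asymp k_j^{\alpha/\alpha^*}.
$$
The heights $m_j/q_j$ are summable. For large $j_0$ we can thus place the functions $f_j=a_jg_{q_j,m_j}$, $j\ge j_0$, in disjoint bands. Let $f_\alpha$ be their sum.

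By (E), the partial sum up to $j$ is a spline over $O(k_j)$ triangles, and the remainder has norm $O(k_j^{-\alpha})$. This is the first inequality. Given $N$, take the least $j\ge j_0$ with $c_2m_jq_j^2\ge N$. Applying (7) in the $j$-th band yields $\sigma_N^D(f_\alpha)\ge ck_j^{-\alpha}\ge cN^{-\alpha^*}$. $\Box$

## 5 Convergence Rates

The approximation results now determine the exponent of the Delaunay estimator. Recall $r(\alpha)$ from (2).

**Theorem 5.** *Assume Hypothesis 1, $|f|\le1$ and $\sigma_k(f)=O(k^{-\alpha})$. The following statements hold almost surely.*

*(a) The estimator over all triangulations satisfies $\|\hat f^n-f\|^2=O(\gamma_n^{2\alpha/(2\alpha+1)}+b_n)$.*

*(b) The Delaunay estimator satisfies $\|\hat f^n-f\|^2=O(\gamma_n^{r(\alpha)-\varepsilon}+b_n)$ for every $\varepsilon>0$.*

*(c) If $f=f_\alpha$ and $b_n=O(\gamma_n^{r(\alpha)})$, then the Delaunay estimator satisfies*
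$$
\|\hat f^n-f\|^2=\gamma_n^{\,r(\alpha)+o(1)}.
$$
*For $\alpha\ge1$ the condition on $b_n$ holds automatically.*

**Proof.** For each $a>0$ one has $\inf_k(k^{-2a}+\gamma k)\asymp\gamma^{2a/(2a+1)}$ as $\gamma\to0$. So (a) and (b) follow from Proposition 1 and Theorem 4(a).

In the situation of (c), Proposition 1 also gives $|\hat{\mathcal T}^n|=O(\gamma_n^{r(\alpha)-1-\varepsilon})$. By Theorem 4(b), eventually
$$
\|\hat f^n-f\|^2\ge c\,|\hat{\mathcal T}^n|^{-2\alpha^*}\ge c\,\gamma_n^{\,r(\alpha)+2\alpha^*\varepsilon}.
$$
Together with (b), this proves the displayed formula.

Finally, let $\alpha\ge1$. The summands of $f_\alpha$ satisfy $\|f_j\|\le q_j^{-\alpha}$ and $\|\nabla f_j\|\le Cq_j^{2-\alpha}$. Poincaré's inequality on the pixels gives
$$
b_n^{1/2}\le C\sum_jq_j^{-\alpha}\min\{1,q_j^2/n\}.
$$
Hence $b_n=O(n^{-\alpha})$ for $\alpha<2$, and $b_n=O(n^{-2}\ln^2n)$ for $\alpha\ge2$. Both bounds are $O(n^{-2\alpha/(\alpha+1)})$, and thus $O(\gamma_n^{r(\alpha)})$ by (H1.2). $\Box$

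**Remark.** Take $f=f_2$, a fixed noise level and $\gamma_n\asymp n^{-2}\ln n$. Arbitrary triangulations give a squared error of at most $n^{-8/5+o(1)}$, whereas the Delaunay estimator has squared error $n^{-4/3+o(1)}$. No other penalty satisfying (H1.2) improves the latter exponent.

For $\alpha<1$ and fixed noise, the critical stripes are thinner than a pixel. Part (c) then describes larger penalties, or grids which are fine relative to the noise, where $\beta_n\to\infty$.

## 6 Special Partitions

### 6.1 Pixel Triangulations

For triangulations with vertices on a grid, the remaining gaps close by themselves.

**Theorem 6.** *Let $\mathcal T$ have $k$ triangles and vertices in $n^{-1}\mathbb Z^2$. For every $\varepsilon>0$ there is a set of at most $Ck^2n^\varepsilon$ points in $\Omega$ all of whose Delaunay triangulations refine $\mathcal T$.*

**Proof.** Let $\mathcal E$ be the set of edges. A nondegenerate grid triangle has area at least $n^{-2}/2$. Hence a vertex has distance at least $n^{-2}/2$ from each edge not containing it, and an acute angle between adjacent edges has sine at least $n^{-2}/2$.

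Let $Z$ be the union of the closed discs of radius $n^{-2}/4$ about the vertices. A point of an edge outside the interior of $Z$ then has distance at least $n^{-4}/8$ from every other edge.

Along an edge, the distance to the disc about $v$ is either a radial distance or at least $|z-v|/2$. Theorem 1 therefore applies with $h=0$ and $J=Ck^2$. Use it with the exponent $\varepsilon/16$, assuming $\varepsilon\le1$, and with $\lambda=n^{-4}/9$. Since $k\le2n^2$, the set
$$
X=V\cup(E\cap\partial Z)\cup X_U
$$
has at most $Ck^2n^\varepsilon$ points.

It cuts the edges into shielded pieces, radii of the discs, and gaps of length at most $\lambda$. For a radius or a gap, the closed disc having the piece as a diameter contains no further point of $X$. By (D), every piece is a Delaunay edge. $\Box$

The spline $g_{q,1}$ has its vertices on the grid with $n=60q^2$, so (7) shows that the factor $k^2$ is necessary. When $n$ is polynomial in $k$, Theorem 6 lowers the Delaunay exponent $5/2$ of Bishop (2016) to $2+\varepsilon$. His theorem needs no restriction on the coordinates and yields nonobtuse triangles; we claim neither.

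### 6.2 Wedgelet Partitions

A wedgelet partition consists of dyadic squares, some of which are split by a line; see Donoho (1999). Relative to these partitions, the Delaunay constraint costs nothing in the exponent.

**Proposition 2.** *Let $|f|\le1$. Suppose that $f$ is approximated at order $k^{-\alpha}$ by $[-1,1]$-valued functions which are piecewise affine on wedgelet partitions with $k$ pieces. Then $\sigma_N^D(f)=O(N^{-\alpha+\varepsilon})$ for every $\varepsilon>0$.*

**Proof.** Cut each piece into at most three triangles and apply Lemma 4 with $\zeta=k^{-1-2\alpha}$. Split the sides of the resulting triangles at all vertices to obtain $\mathcal E$. Then $|V|=O(k)$.

Let $z\in E$ and $\rho=\operatorname{dist}(z,V)$. The disc of radius $\rho/2$ about $z$ meets only squares of the partition with side at least $\rho/2$, hence boundedly many. It therefore contains a length $O(\rho)$ of $E$. The part of $E$ where $2^{-i}\le\rho<2^{1-i}$ is covered by $O(k)$ such discs. Summing over $i$ gives $\int_E\operatorname{dist}(z,V)^{\varepsilon'-1}\le Ck$. The proof of Theorem 2(a) now applies with $J=Ck$ in (6). $\Box$

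### 6.3 Weighted Delaunay Triangulations

Give each vertex $z$ a weight $w_z$ and lift it to the height $|z|^2-w_z$. A triangulation is *weighted Delaunay* if, for some weights, its triangles are exactly the projections of the lower facets of the convex hull of the lifted points. It is thus still determined by data attached to the vertices. Write $\sigma_N^W$ for the corresponding approximation error.

We use a theorem of Paterson and Yao (1990): for $k$ non-crossing segments, the plane can be cut recursively by lines into $O(k\ln k)$ convex cells whose interiors meet no segment. Related hierarchies of subdivisions are studied by Jaume and Rote (2016).

**Proposition 3.** *If $N\ge Ck\ln k$, then $\sigma_N^W(f)\le\sigma_k(f)$. Under the assumptions of Theorem 5, the weighted Delaunay estimator satisfies almost surely*
$$
\|\hat f^n-f\|^2=O\big((\gamma_n|\ln\gamma_n|)^{2\alpha/(2\alpha+1)}+b_n\big).
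$$

**Proof.** Let $g$ be a spline over at most $k$ triangles. Cut $\Omega$ recursively into $O(k\ln k)$ cells $P_i$ on which $g$ is affine. Each cut increases the total number of cell corners by at most four. Let $P_i'$ be a slightly shrunken copy of $P_i$ in its interior.

For each cut $s$, let $j(s)$ be its depth and $\ell_s$ a nonzero affine function vanishing on its line. Put $L_i=\sum_s\pm t^{j(s)}\ell_s$, where the sum runs over the cuts leading to $P_i$ and the signs make all terms positive on $P_i'$. If $s$ is the cut which separates $P_i$ from $P_l$, then on $P_i'$
$$
L_i-L_l=2t^{j(s)}|\ell_s|+O(t^{j(s)+1})>0
$$
for small $t>0$.

Give the corners of $P_i'$ the heights $L_i$, and give the corners of $\Omega$ large heights. Then each $P_i'$ is the projection of a lower facet. A small generic perturbation of the heights yields a weighted Delaunay triangulation which subdivides every $P_i'$. The interpolant of $g$ agrees with $g$ on these polygons, whose complement has arbitrarily small area. This proves the first claim, and Proposition 1 gives the second. $\Box$

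## 7 Appendix

**Proof of Proposition 1.** Put $\Xi=\iota^n\xi^n$ and $\tau=\beta_nn^{-2}\ln n$. Let $n\ge3$, so that $\tau\ge n^{-2}$. By (H1.1), for fixed $u\in L^2(\Omega)$,
$$
\mathbb P\big(|\langle\Xi,u\rangle|>A\sqrt{k\tau}\,\|u\|\big)\le2n^{-A^2k}.\tag{8}
$$

A spline over $k$ triangles is a sum of $k$ functions $(g+1)1_T-1_T$, each described by nine bounded parameters. The regions under the graphs of $(g+1)1_T$ and of $1_T$ over $T$ are convex hulls of six points. Changing the parameters by $t$ therefore changes each summand by $O(t)$ in $L^1$. For $k\le n^2$, it follows that the splines over $k$ triangles contain an $n^{-2}$-net in $L^1$ with at most $n^{Ck}$ elements.

Take $A\ge2$ large. By (8), (H1.1) and the Borel–Cantelli lemma, almost surely for large $n$ we have $\|\Xi\|_\infty\le2n\sqrt\tau$ and
$$
|\langle\Xi,g'-f\rangle|\le A\sqrt{k\tau}\,\|g'-f\|
$$
for all $k\le n^2$ and all $g'$ in the $k$-th net.

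A spline $g$ and its nearest net point $g'$ satisfy $\|g-g'\|^2\le2\tau$ and $|\langle\Xi,g-g'\rangle|\le2\tau$. Hence
$$
|\langle\Xi,g-f\rangle|\le\tfrac18\|g-f\|^2+Ck\tau .
$$
For $k>n^2$ the same bound follows from $\|\Xi\|\le2\sqrt{k\tau}$.

Write $R(\mathcal T,g)=\|g-f\|^2+\gamma_n|\mathcal T|$. Expanding the square gives
$$
H^n(\mathcal T,g)-\|f-\iota^nY^n\|^2=R(\mathcal T,g)-2\langle g-f,\ \iota^n\delta^nf-f+\Xi\rangle .
$$
For large $C_0$, the last term has modulus at most $\frac12R(\mathcal T,g)+4b_n$. Comparing the estimator with any admissible pair, we obtain
$$
R(\hat{\mathcal T}^n,\hat f^n)\le3R(\mathcal T,g)+16b_n+2\gamma_n .
$$
Since $|\mathcal T|\ge2$, we have $2\gamma_n\le R(\mathcal T,g)$, and the assertion follows. $\Box$

## References

A. Barron, L. Birgé and P. Massart (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113, 301–413.

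M. Bern, S. Mitchell and J. Ruppert (1995). Linear-size nonobtuse triangulation of polygons. *Discrete Comput. Geom.* 14, 411–428.

C. J. Bishop (2016). Nonobtuse triangulations of PSLGs. *Discrete Comput. Geom.* 56, 43–92.

A. Cohen and J.-M. Mirebeau (2009). Adaptive and anisotropic piecewise polynomial approximation. In *Multiscale, Nonlinear and Adaptive Approximation*, Springer. arXiv:1101.1587.

L. Demaret, N. Dyn and A. Iske (2006). Image compression by linear splines over adaptive triangulations. *Signal Processing* 86, 1604–1616.

L. Demaret, F. Friedrich, V. Liebscher and G. Winkler (2013). Complexity $L^0$-penalized $M$-estimation: consistency in more dimensions. arXiv:1301.5492.

L. Demaret and A. Iske (2015). Optimal $N$-term approximation by linear splines over anisotropic Delaunay triangulations. *Math. Comp.* 84, 1241–1264.

D. L. Donoho (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* 27, 859–897.

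N. Dyn, D. Levin and S. Rippa (1990). Data dependent triangulations for piecewise linear interpolation. *IMA J. Numer. Anal.* 10, 137–154.

H. Edelsbrunner (2001). *Geometry and Topology for Mesh Generation.* Cambridge University Press.

H. Edelsbrunner and T. S. Tan (1993). An upper bound for conforming Delaunay triangulations. *Discrete Comput. Geom.* 10, 197–213.

R. Jaume and G. Rote (2016). Recursively-regular subdivisions and applications. *J. Comput. Geom.* 7, 185–220.

M. S. Paterson and F. F. Yao (1990). Efficient binary space partitions for hidden-surface removal and solid modeling. *Discrete Comput. Geom.* 5, 485–503.

S. Pyeon, S. Lim and S. Jeong (2026). Bayesian triangulation splines: spatial adaptation on irregular domains. arXiv:2606.12296.
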